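# Oracle Efficient Private Optimization and the Query Complexity of the Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Objective perturbation over a $0/1$ domain gives each of the $d$ variables a random cost and calls an exact solver once. Existing privacy analyses for non-convex losses require noise that grows polynomially with $d$. We ask which property of one person's loss determines how much noise is needed, and find the answer in Boolean query complexity. For $(\epsilon,\delta)$-privacy, Laplace noise of scale $O(\log(S/\delta)/\epsilon)$ suffices when each loss is an average of decision trees with $S$ leaves, in any dimension and under any public constraints. One solver call therefore comes within a logarithmic factor of the exponential mechanism for $k$-median, maximum coverage and agnostic learning of conjunctions. For pure privacy, the required Laplace scale is determined, including its constant, by the fractional block sensitivity of the losses. We then prove lower bounds against every noise distribution, which are tight for decision trees, bounded polynomials and halfspaces. The halfspace bound shows that the published privacy guarantees for Gaussian objective perturbation on discrete domains are false.

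## 1 Introduction

Suppose that we want to privately minimize the average of $n$ bounded losses, one for each person, over a set $\mathcal W\subseteq\{0,1\}^d$. A point of $\mathcal W$ might say which facilities to open, which products to stock, or which features a classifier uses. The exponential mechanism [MT07] has error $O(\log|\mathcal W|/(\epsilon n))$, but it requires sampling from a distribution that is usually intractable. Integer program solvers, on the other hand, often find exact minimizers quickly. This makes *objective perturbation* attractive: add a random linear function to the total loss and publish the minimizer. Neel, Roth and Wu [NRW19] showed that Laplace noise of scale $O(d/\epsilon)$ makes this private. Neel, Roth, Vietri and Wu [NRVW20] calibrated Gaussian noise to the Lipschitz constant of the losses. Both bounds are worse than the exponential mechanism's by a power of $d$.

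These calibrations treat all $0/1$-valued losses alike. A single bit, a conjunction and a parity have the same Lipschitz constant on the cube. Are the people who hold these losses equally hard to protect? We show that they are not, and that the difference lies in how hard it is to certify a person's loss by inspecting bits of the solution.

- **Approximate privacy.** If the domain is covered by $S$ subcubes on which the loss is constant, noise of scale $4\ln(3S/\delta)/\epsilon$ suffices (Theorem 1). This is our main result. It rests on a dimension-free anti-concentration inequality for minima of subset sums.
- **Pure privacy.** For a loss class $\mathcal L$ closed under complement, the privacy parameter of Laplace noise of scale $b$ converges to $2\,\mathrm{fbs}(\mathcal L)/b$, where $\mathrm{fbs}$ is fractional block sensitivity (Theorem 5).
- **Lower bounds.** For trees of given size or depth, bounded polynomials and halfspaces, no noise distribution improves on the Laplace distribution by more than a constant factor (Corollary 8).

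As in [NRVW20], privacy assumes that the solver is exact. The lower bounds concern objective perturbation, not all algorithms that use a solver.

### 1.1 Related work

Objective perturbation was introduced for smooth convex problems [CMS11, KST12]. For linear losses it is a post-processing of the Laplace mechanism [HRRU14]. The algorithms closest to ours are RSPM [NRW19] and OPDisc [NRVW20], with which we compare in Sections 3.1 and 5.1. Block et al. [BBD+24] extend RSPM using public data. Private greedy covering also has a $\log(1/\delta)$ overhead [GLM+10], and it underlies PAC learners for conjunctions and decision lists [KMMS19, BF26]. Those algorithms need no solver, but they lose a multiplicative factor or assume realizable data.

In online learning, Wang et al. [WHMA22] prove multiplicative stability of Laplace perturbations under a condition that they call approximability. The upper bound in Theorem 5 is their argument. We add the identification of their condition with fractional block sensitivity [Aar08, KT16], and the converse. Lemma 6 adapts a proof of [ABK21] to real-valued functions.

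Classical isolation lemmas [MVV87, BV06] bound the gap between the best and second best solution, and lose a factor of $d$. Lemma 2 instead bounds the gap between one fixed solution and all the others. Its proof borrows the random ordering from the satisfiability coding lemma of Paturi, Pudlák and Zane [PPZ99].

## 2 Preliminaries

Fix a public nonempty set $\mathcal W\subseteq\{0,1\}^d$ and a class $\mathcal L$ of losses $l:\mathcal W\to[0,1]$. A dataset $\mathcal D\in\mathcal L^n$ has total loss $L_{\mathcal D}=\sum_{l\in\mathcal D}l$. We write $v(B)=\sum_{i\in B}v_i$ and $B(x,y)=\{i:x_i\ne y_i\}$. The point $x^i$ is $x$ with bit $i$ flipped.

**Definition 2.1 (Linear optimization oracle).** For $L:\mathcal W\to\mathbb R$ and $\eta\in\mathbb R^d$, $\mathcal O(L,\eta)$ is the lexicographically first minimizer of $L(w)-\langle\eta,w\rangle$ over $\mathcal W$. *Objective perturbation* outputs $\mathcal O(L_{\mathcal D},\eta)$, where the distribution of $\eta$ does not depend on the data.

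**Definition 2.2.** An algorithm is an *$(\alpha,\beta)$-minimizer* if, on every dataset, its output satisfies $L_{\mathcal D}(\hat w)\le\min_wL_{\mathcal D}(w)+\alpha n$ with probability at least $1-\beta$.

**Definition 2.3 (Differential privacy [DMNS06, DKM+06]).** An algorithm $A$ is *$(\epsilon,\delta)$-differentially private* if $\Pr[A(\mathcal D)\in T]\le e^\epsilon\Pr[A(\mathcal D')\in T]+\delta$ for all $T$ whenever $\mathcal D'$ results from replacing one loss in $\mathcal D$.

The distribution $\mathrm{Lap}(b)$ has density $p(z)=e^{-|z|/b}/(2b)$. For $\eta\sim\mathrm{Lap}(b)^d$, ties have probability zero, and we write $P_L(T)=\Pr[\mathcal O(L,\eta)\in T]$. Given $x\in\mathcal W$, put $\xi_i=(2x_i-1)\eta_i$. The perturbed objective at $y$ then exceeds the one at $x$ by

$$L(y)-L(x)+\xi(B(x,y)).\tag{1}$$

## 3 Objective perturbation for losses with small covers

A *subcube* is a subset of $\{0,1\}^d$ obtained by fixing some coordinates.

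**Definition 3.1.** A function $g:\mathcal W\to[0,1]$ has *cover number* at most $S$ if $\mathcal W$ is covered by $S$ subcubes $C$ such that $g$ is constant on each $C\cap\mathcal W$. Let $\mathcal C_S$ be the convex hull of these functions.

A decision tree with $S$ leaves has cover number at most $S$, whatever its depth.

**The random order argument.** The usual privacy proof shifts the noise until the old minimizer wins on the new dataset. For a conjunction of $d$ bits, this can require shifting all $d$ coordinates. We instead bound the probability that the minimizer wins by a small margin. If that probability is high, then many noise coordinates face demanding thresholds set by the other coordinates. When the noise is revealed in random order, each such threshold has a chance of being known before its coordinate is drawn, and so lowers the probability of winning at all. Fragile wins are therefore rare, and can be charged to $\delta$.

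> **Algorithm 1: Laplace objective perturbation**
>
> **Input:** dataset $\mathcal D$, oracle $\mathcal O$, scale $b$.
>
> Draw $\eta\sim\mathrm{Lap}(b)^d$.
>
> **Output:** $\hat w=\mathcal O(L_{\mathcal D},\eta)$.

**Privacy analysis.**

**Theorem 1.** *Let $\mathcal L\subseteq\mathcal C_S$ and $\epsilon,\delta\in(0,1]$. Algorithm 1 with $b=4\ln(3S/\delta)/\epsilon$ is $(\epsilon,\delta)$-differentially private. This remains true if any public function is added to the objective.*

The proof uses two lemmas. The first is the central step.

**Lemma 2.** *Let $\xi_1,\dots,\xi_m$ be independent $\mathrm{Lap}(b)$ variables. Let $\mathcal B$ be a family of nonempty subsets of $[m]$, with thresholds $t_B\in\mathbb R$, and put*

$$F(u)=\Pr[\xi(B)\ge t_B+u\text{ for all }B\in\mathcal B].$$

*Then $F$ is absolutely continuous, and $-F'(u)\le\frac1bF(u)\log_2\frac1{F(u)}$ for almost every $u$. Consequently, for $u\ge0$,*

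$$F(u)\ge F(0)^{\exp(u/(b\ln2))}.$$

*Proof.* We may assume that $\mathcal B$ is nonempty, so that $0<F<1$, and that every coordinate lies in some member of $\mathcal B$. Put $Q(z)=\Pr[\xi_1\ge z]$ and $H(z)=\ln(1/Q(z))\ge0$. We first note that

$$\frac{p(z)}{Q(z)}\le\frac{H(z)}{b\ln2}.\tag{2}$$

For $z\ge0$, the left side is $1/b$ and $H(z)\ge\ln2$. For $z<0$, we have $p=(1-Q)/b$, so (2) says that $1-Q\le Q\log_2(1/Q)$ for $Q\in[1/2,1]$. This holds with equality at both endpoints, and its right side is concave.

*Step 1: a formula for $F'$.* For a given $u$, let $A$ be the event defining $F(u)$. Let $E_i$ be the event that all constraints with $i\notin B$ hold. Define

$$\theta_i=\max_{B\ni i}\big(t_B+u-\xi(B\setminus\{i\})\big),$$

and let $B_i$ be the maximizer, which is almost surely unique. None of $E_i,\theta_i,B_i$ depends on $\xi_i$, and $A=E_i\cap\{\xi_i\ge\theta_i\}$.

Let $Z=\min_B(\xi(B)-t_B)$, with almost surely unique minimizer $B^*$. Then $F(u)=\Pr[Z\ge u]$. Fix $B\in\mathcal B$ and $i\in B$, and condition on all coordinates other than $i$. The only value of $\xi_i$ that can give $Z=u$ and $B^*=B$ is $t_B+u-\xi(B\setminus\{i\})$. Up to ties, it does so exactly when $E_i$ holds and $B_i=B$. Changing variables from $\xi_i$ to $u$ shows that the measure $\Pr[Z\in du,\ B^*=B]$ has density

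$$\mathbb E\big[p(\theta_i)\,\mathbf 1_{E_i}\,\mathbf 1\{B_i=B\}\big].$$

In particular, $F$ is absolutely continuous. Average this expression over $i\in B$ and sum over $B$. For almost every $u$ we obtain

$$-F'(u)=\sum_i\mathbb E\left[\frac{\mathbf 1_{E_i}\,p(\theta_i)}{|B_i|}\right]
=\sum_i\mathbb E\left[\frac{\mathbf 1_A\,p(\theta_i)}{|B_i|\,Q(\theta_i)}\right]
\le\frac{F(u)}{b\ln2}\sum_i\mathbb E\left[\frac{H(\theta_i)}{|B_i|}\,\middle|\,A\right].\tag{3}$$

The second equality follows by integrating out $\xi_i$, and the inequality is (2).

*Step 2: revealing the noise in random order.* For an ordering $\pi$ of $[m]$, define $\theta_i^\pi$ like $\theta_i$, but maximize only over sets whose last element under $\pi$ is $i$. If there are none, put $\theta_i^\pi=-\infty$. Then $\theta_i^\pi$ depends only on the coordinates preceding $i$, and $A=\bigcap_i\{\xi_i\ge\theta_i^\pi\}$. Integrating out the coordinates from last to first gives

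$$\mathbb E\left[\prod_i\frac{\mathbf 1\{\xi_i\ge\theta_i^\pi\}}{Q(\theta_i^\pi)}\right]=1.$$

Equivalently, $\mathbb E[\exp(\sum_iH(\theta_i^\pi))\mid A]=1/F(u)$. By Jensen's inequality,

$$\sum_i\mathbb E[H(\theta_i^\pi)\mid A]\le\ln(1/F(u)).$$

Now average over a uniformly random $\pi$. For fixed $\xi$, coordinate $i$ is last in $B_i$ with probability $1/|B_i|$, and in that case $\theta_i^\pi=\theta_i$. Since $H\ge0$, the final sum in (3) is at most $\ln(1/F(u))$. This proves the differential inequality.

Thus $\ln\ln(1/F)$ has derivative at most $1/(b\ln2)$. Integrating from $0$ to $u$ gives the last claim. ∎

The constant is sharp: if $\mathcal B$ consists of the singletons and all $t_B=0$, the differential inequality is an equality at $u=0$.

**Lemma 3.** *Let $b\ge4$, $0<\kappa\le1/e$ and $\epsilon_0=(2/b)\ln(1/\kappa)$. Let $g$ have cover number at most $S$, let $u\in[0,1]$, and let $L'=L\pm ug$ for an arbitrary $L:\mathcal W\to\mathbb R$. Then for all $T\subseteq\mathcal W$,*

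$$P_L(T)\le e^{u\epsilon_0}P_{L'}(T)+u\epsilon_0S\kappa.$$

*Proof.* Since $u/b\le1/4$, we have $\exp(u/(b\ln2))\le1+2u/b$. So every $F$ as in Lemma 2 satisfies $F(u)\ge F(0)^{1+2u/b}$. If $F(0)\ge\kappa$, this gives $F(0)\le e^{u\epsilon_0}F(u)$. If $F(0)<\kappa$, then because $z\ln(1/z)$ increases on $(0,1/e]$,

$$F(0)-F(u)\le\frac{2u}{b}F(0)\ln\frac1{F(0)}\le u\epsilon_0\kappa.$$

In both cases,

$$F(0)\le e^{u\epsilon_0}F(u)+u\epsilon_0\kappa.\tag{4}$$

Partition $T$ into sets $T_1,\dots,T_S$, each contained in one subcube of the cover. Consider a nonempty $T_j\subseteq C$, and let $J$ be the set of coordinates fixed by $C$. Condition on $(\eta_i)_{i\notin J}$. The remaining noise is constant on $C$, and $g$ is constant on $C\cap\mathcal W$. Hence the perturbed minimizer $x$ within $C\cap\mathcal W$ is now determined, and it is the same for $L$ and $L'$. If $x\notin T_j$, then $T_j$ has conditional probability zero under both objectives.

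Suppose that $x\in T_j$. For $y\in\mathcal W\setminus C$, the set $B(x,y)\cap J$ is nonempty, and (1) equals $\xi(B(x,y)\cap J)-t_y$ for a constant $t_y$. Let $\mathcal B$ be the family of these sets, and let $t_B$ be the largest $t_y$ associated with $B$. Under $L$, the conditional probability of outputting $x$ is $F(0)$. Passing to $L'$ changes each difference (1) by at most $u$, so under $L'$ this probability is at least $F(u)$. Apply (4), remove the conditioning, and sum over $j$. ∎

*Proof of Theorem 1.* Take $\kappa=\delta/(3S)$. Then $b\ge4$, $\kappa\le1/e$ and $\epsilon_0=\epsilon/2$. Suppose that $\mathcal D'$ replaces $l$ by $l'$, and write each as a finite convex combination of functions with cover number at most $S$. Remove the terms of $l$ and add those of $l'$ one at a time, applying Lemma 3 at each step. The coefficients sum to $2$, so

$$P_{L_{\mathcal D}}(T)\le e^\epsilon P_{L_{\mathcal D'}}(T)+e^\epsilon\epsilon S\kappa\le e^\epsilon P_{L_{\mathcal D'}}(T)+\delta.$$

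Lemma 3 allows any $L$, so a public term changes nothing. ∎

Accuracy follows from a standard tail bound, proved in Appendix A.

**Theorem 4 (Utility).** *If $\mathcal W$ has Hamming diameter $r$, then Algorithm 1 is an $(\alpha,\beta)$-minimizer with*

$$\alpha=\frac bn\Big(r+2\ln\frac{|\mathcal W|}{\beta}\Big).$$

### 3.1 Comparing with RSPM and the exponential mechanism

Take $\beta$ to be constant. Whenever $r=O(\log|\mathcal W|)$, Theorems 1 and 4 match the guarantee of the exponential mechanism up to a factor $O(\log(S/\delta))$.

*Agnostic learning.* Let $w$ select the features in a monotone disjunction. The loss on an example is determined by the first of its present features that $w$ selects, or by the absence of one. So $S\le d+1$, and

$$\alpha=O\Big(\frac{d\log(d/\delta)}{\epsilon n}\Big).$$

The same bound holds for conjunctions, and with negated features. For monotone disjunctions, Laplace RSPM is Algorithm 1 with $b=\Theta(d/\epsilon)$, and its error scales as $d^2/(\epsilon n)$. The bound claimed for Gaussian RSPM scales as $d^{3/2}\sqrt{\log(1/\delta)}/(\epsilon n)$.

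*Location and assortment problems.* Let $w$ open at most $k$ of $d$ sites, subject to any public constraints. Suppose that each person's loss is determined by the first open site in her own ranking. This includes $k$-median and maximum coverage. Taking convex combinations includes assortment planning under random utility choice models. Again $S\le d+1$, so

$$\alpha=O\Big(\frac{k\log(ed/k)\log(d/\delta)}{\epsilon n}\Big).$$

## 4 Objective perturbation with pure privacy

When $\delta=0$, rare outputs must also be protected. The relevant measure is then the fractional size of a certificate, rather than the number of certificates.

**Definition 4.1.** For $h:\mathcal W\to\mathbb R$ and $x\in\mathcal W$, let

$$\begin{aligned}
\mathrm{fbs}(h,x)&=\max\Big\{\sum_{y\ne x}\lambda_y\big(h(x)-h(y)\big):\ \lambda\ge0,\ \sum_{y:\,y_i\ne x_i}\lambda_y\le1\text{ for all }i\Big\}\\
&=\min\big\{\|v\|_1:\ v\ge0,\ v(B(x,y))\ge h(x)-h(y)\text{ for all }y\big\}.
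\end{aligned}$$

Here $y$ ranges over $\mathcal W$, and the equality is linear programming duality. Let $\mathrm{fbs}(h)$ be the maximum of $\mathrm{fbs}(\pm h,x)$ over $x$ and both signs, and let $\mathrm{fbs}(\mathcal L)=\sup_{l\in\mathcal L}\mathrm{fbs}(l)$.

For Boolean $h$, this is the usual fractional block sensitivity.

**Theorem 5.** *Let $\epsilon_n$ be the least $\epsilon$ for which Algorithm 1 is $(\epsilon,0)$-differentially private on $\mathcal L^n$. Then $\epsilon_n\le2\,\mathrm{fbs}(\mathcal L)/b$. If $\mathcal L$ is closed under $l\mapsto1-l$ and $n$ is even, then also*

$$\epsilon_n\ge\Big(1-\frac1n\Big)\frac{2\,\mathrm{fbs}(\mathcal L)}b-\frac{2d\ln(2n)}n.$$

Classification losses are closed under complement, by flipping the label.

*Proof.* Suppose that $\mathcal D'$ replaces $l$ by $l'$, and fix $x\in\mathcal W$. Let $v$ be the sum of optimal vectors in the minimization programs for $\mathrm{fbs}(l',x)$ and $\mathrm{fbs}(-l,x)$. Replacing $(\mathcal D,\xi)$ by $(\mathcal D',\xi+v)$ decreases none of the differences (1). So if $x$ was the unique minimizer, it still is. The translation changes the noise density by a factor of at most $e^{\|v\|_1/b}$, which proves the upper bound.

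For the lower bound, fix $l\in\mathcal L$ and $x\in\mathcal W$, and put $\phi=\mathrm{fbs}(l,x)$. On the dataset with $n/2$ copies each of $l$ and $1-l$, the total loss is constant. There $x$ wins whenever all $\xi_i>0$, which has probability $2^{-d}$.

On the dataset with $n$ copies of $l$, it wins only if $\xi(B(x,y))\ge n(l(x)-l(y))$ for all $y$. Summing these inequalities with optimal weights $\lambda_y$ gives $\|\eta\|_1\ge n\phi$. Since $\mathbb E\exp((1-1/n)|\eta_i|/b)=n$, this has probability at most $n^de^{-(n-1)\phi/b}$.

The two datasets differ in $n/2$ losses, so

$$2^{-d}\le e^{\epsilon_nn/2}\,n^d\,e^{-(n-1)\phi/b}.$$

Rearrange and take the supremum over $l$ and $x$. Closure under complement accounts for both signs in Definition 4.1. ∎

Every loss has $\mathrm{fbs}\le d$, and a disjunction of $d$ bits attains this. So the learning problem of Section 3.1 needs scale $(2-o(1))d/\epsilon$ for pure privacy as $n$ grows, but only $O(\log(d/\delta)/\epsilon)$ for approximate privacy.

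A decision tree of depth $k$ has $\mathrm{fbs}\le k$: take $v$ to indicate the bits queried at $x$. Bounded polynomials also need noise independent of the dimension, by the next lemma, which is proved in Appendix B.

**Lemma 6.** *If a multilinear polynomial $h$ of degree at most $k$ maps $\{0,1\}^d$ into $[0,1]$, then $\mathrm{fbs}(h)\le\pi^2k^2/4$ on every $\mathcal W$.*

## 5 Objective perturbation with arbitrary noise

We now take $\mathcal W=\{0,1\}^d$ and allow any noise distribution, including correlated and heavy-tailed ones. A loss class is *symmetric* if it is closed under permuting and negating coordinates. A point $x$ is a *$(k,\gamma)$-peak* of a loss $f$ if $f(x)=1$ and $f(x^i)\le1-\gamma$ for at least $k$ coordinates $i$.

**Theorem 7.** *Let $k\ge1$ and $\gamma,\rho\in(0,1]$. Suppose that a symmetric class $\mathcal L$ contains the zero loss, the loss $\gamma w_1$, and a loss $f$ whose $(k,\gamma)$-peaks form a $\rho$ fraction of the cube. Let $0<\epsilon\le1/24$, $\delta\le\rho\epsilon$ and $n>dk/(24\epsilon)$. Then no noise distribution makes objective perturbation both $(\epsilon,\delta)$-differentially private and an $(\alpha,1/16)$-minimizer with*

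$$\alpha=\frac{dk\gamma}{768\,\epsilon n}.$$

*Proof.* Assume privacy. We show that many noise coordinates must be large, and then that large coordinates cause error.

Put $N=\lfloor k/(24\epsilon)\rfloor\ge1$, and draw $t$ uniformly from $\gamma\{-N,\dots,N\}^d$. At most $dN<n$ losses of the forms $\gamma w_i$ and $\gamma(1-w_i)$ sum to $\langle t,w\rangle$ plus a constant. Pad them with zero losses to get a dataset $\mathcal D_t$. The output $X$ on this dataset has $X_i=\mathbf 1\{\eta_i>t_i\}$.

Let $g$ be a uniformly random symmetry of the cube, and put $f_g=f\circ g^{-1}$. Let $X'$ be the output, with the same noise, after one zero loss is replaced by $f_g$. For each peak of $f$, fix $k$ coordinates that witness it. Transporting them by $g$ gives a set $I_g(x)$ for each peak $x$ of $f_g$.

Suppose that $X'=x$ is a peak of $f_g$. Comparing $x$ with $x^i$ gives

$$(2x_i-1)(\eta_i-t_i)\ge1-f_g(x^i)\ge0.$$

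By the tie-breaking rule, the first inequality is strict when $x_i=1$. Hence $X=x$, and $|\eta_i-t_i|\ge\gamma$ for all $i\in I_g(X)$.

Given $\eta$ and $t$, the point $X$ is a peak of $f_g$ with probability $\rho$. Conditioned on that, $I_g(X)$ is a uniformly random $k$-subset of $[d]$. Let $I$ be an independent uniform $k$-subset, and put

$$q=\Pr\big[|\eta_i-t_i|\ge\gamma\text{ for all }i\in I\big].$$

Apply privacy to the set of peaks of $f_g$, and average over $t$ and $g$. This gives $\rho\le e^\epsilon\rho q+\delta$, so $1-q\le2\epsilon$.

Let $J=\{i:|\eta_i|\le\gamma N\}$. Given $\eta$, the events $|\eta_i-t_i|<\gamma$ are independent, and those with $i\in J$ have probability at least $1/(2N+1)\ge8\epsilon/k$. By concavity,

$$2\epsilon\ge1-q\ge\mathbb E\big[1-e^{-8\epsilon|I\cap J|/k}\big]\ge(1-e^{-8\epsilon})\frac{\mathbb E|I\cap J|}{k}\ge4\epsilon\,\frac{\mathbb E|J|}d.$$

Thus $\mathbb E|J|\le d/2$.

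The excess total loss on $\mathcal D_t$ is $R=\sum_i(t_iX_i-\min(t_i,0))$, and each term lies in $[0,\gamma N]$. For $i\notin J$, the bit $X_i$ does not depend on $t_i$. Given $\eta$, its term therefore has mean $\gamma N(N+1)/(4N+2)\ge\gamma N/4$. So $\mathbb ER\ge d\gamma N/8$, and since $R\le d\gamma N$,

$$\Pr[R>d\gamma N/16]\ge1/15.$$

The same inequality holds for some fixed $t$. Finally, $N\ge k/(48\epsilon)$. ∎

Let $\alpha^*$ be the infimum of those $\alpha$ for which some noise distribution makes objective perturbation an $(\epsilon,\delta)$-differentially private $(\alpha,1/16)$-minimizer. A *halfspace loss* is $\mathbf 1\{\mathrm{sgn}\langle a,2w-\mathbf 1\rangle\ne y\}$, where $a\in\{-1,0,1\}^d$, $y\in\{\pm1\}$ and $\mathrm{sgn}(0)=1$.

**Corollary 8.** *For $0<\epsilon\le1/24$ and $n\ge d^2/\epsilon$, the following hold with absolute constants.*

| Loss class | Range of $\delta$ | $\epsilon n\,\alpha^*$ |
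|---|---|---|
| $\mathcal C_S$, or trees with at most $S$ leaves, for $S>d$ | $\delta\le\epsilon^2$ | $\Theta(d\min\{d,\log(S/\delta)\})$ |
| Trees of depth at most $k$, for $1\le k\le d$ | $\delta\le\epsilon/2$ | $\Theta(dk)$ |
| $[0,1]$-valued polynomials of degree at most $k$, for $1\le k\le\sqrt d$ | $\delta=0$ | $\Theta(dk^2)$ |
| Halfspace losses, for odd $d$ | $\delta\le\epsilon/(2\sqrt d)$ | $\Theta(d^2)$ |

*Proof.* The upper bounds follow from Theorems 1, 4 and 5 and the bounds on $\mathrm{fbs}$ in Section 4. Each class is symmetric and contains the zero loss and the required one-bit loss. It remains to choose $f$ in Theorem 7.

A parity of $j$ bits has $2^j$ leaves, and half of all points are $(j,1)$-peaks. Taking $j=k$ gives the second row. A conjunction of $j$ bits has $j+1$ leaves, and a $2^{-j}$ fraction of points are $(j,1)$-peaks. For the first row, take the better of a parity of $\min\{d,\lfloor\log_2S\rfloor\}$ bits and a conjunction of $\min\{d,\lfloor\log_2(\epsilon/\delta)\rfloor\}$ bits.

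For the third row, take $f(w)=\frac12+\frac12T_k(1-2\|w\|_1/d)$, where $T_k$ is the Chebyshev polynomial. Then $f(0)=1$, and

$$1-f(e_i)=\sin^2\!\big(k\arcsin d^{-1/2}\big)\ge\frac{4k^2}{\pi^2d}.$$

So the origin is a $(d,4k^2/(\pi^2d))$-peak.

For the last row, take majority. Every point of weight $(d+1)/2$ is a $((d+1)/2,1)$-peak, and these points form at least a $1/(2\sqrt d)$ fraction of the cube. ∎

For Boolean losses, we can also say exactly when pure objective perturbation comes close to the exponential mechanism.

**Corollary 9.** *For each $d$, let $\mathcal L$ be a symmetric class of Boolean losses that is closed under complement and contains $0$ and $w_1$. Take $\delta=0$, and $\epsilon,n$ as in Corollary 8. Then $\alpha^*\le d\,\mathrm{polylog}(d)/(\epsilon n)$ if and only if all losses in $\mathcal L$ have decision trees of depth $\mathrm{polylog}(d)$.*

*Proof.* Small depth suffices by Corollary 8. Conversely, let $s(f)$ be the sensitivity of $f$, that is, the maximum over $x$ of $|\{i:f(x^i)\ne f(x)\}|$. For nonconstant $f\in\mathcal L$, either $f$ or $1-f$ has an $(s(f),1)$-peak. So Theorem 7 gives $s(f)=O(\epsilon n\alpha^*/d)$. Huang's theorem [Hua19] states that $\deg f\le s(f)^2$, and every Boolean function has a decision tree of depth $O((\deg f)^4)$ [BdW02]. ∎

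### 5.1 Comparing with OPDisc

Theorem 1 of [NRVW20] asserts that OPDisc is $(\epsilon,\delta)$-differentially private for $G$-Lipschitz losses on any $\tau$-separated set of radius $D$. Apply it to halfspace losses on $\{\pm1\}^d$, with $D=\sqrt d$, $\tau=2$ and $G=1/2$. The normalizing coordinate of OPDisc vanishes on this set, so the algorithm is objective perturbation with Gaussian noise. Its utility bound, which is a Gaussian tail estimate, gives

$$\alpha=O\Big(\frac{d^{3/2}\sqrt{\log(1/\delta)}}{\epsilon n}\Big).$$

Take $\epsilon=1/24$, $n=24d^2$ and $\delta=1/n^2$. For large odd $d$, this error is below the last row of Corollary 8. The privacy theorem is therefore false as stated.

The gap in its proof is that the exceptional set in the Gaussian density comparison depends on the output $\hat w$, but its probability $\delta$ is charged only once for all outputs. The same argument refutes the guarantee for Gaussian RSPM [NRW19], with the one-bit losses as separator set. Laplace RSPM is unaffected, and its quadratic dependence on $d$ for halfspaces cannot be improved by changing the noise.

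Our bounds for approximate privacy are tight in $S$ and $\delta$, but they do not characterize every loss class. In particular, we do not know whether polylogarithmic noise suffices for all polynomial-size DNF losses.

## A Missing proofs in Section 3

**Proof of Theorem 4.** Let $w^*$ minimize $L_{\mathcal D}$. Optimality of $\hat w$ for the perturbed objective gives $L_{\mathcal D}(\hat w)-L_{\mathcal D}(w^*)\le\langle\eta,\hat w-w^*\rangle$. For each fixed $w\in\mathcal W$,

$$\mathbb E\exp\big(\langle\eta,w-w^*\rangle/(2b)\big)=(4/3)^{\|w-w^*\|_1}\le e^{r/2}.$$

So $\langle\eta,w-w^*\rangle$ exceeds $b(r+2\ln(|\mathcal W|/\beta))$ with probability at most $\beta/|\mathcal W|$. A union bound over $w$ finishes the proof. ∎

## B Missing proofs in Section 4

**Proof of Lemma 6.** By negating coordinates, and replacing $h$ by $1-h$ if needed, it suffices to bound $\mathrm{fbs}(h,0)$. Let $\lambda$ be feasible for the maximization in Definition 4.1. For an integer $m\ge1$, put

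$$c=\frac1{\sin^2(\pi/(2m))}\ge\frac{4m^2}{\pi^2},\qquad \psi(u)=\frac{1-T_m(1-2u/c)}2.$$

Then $\psi$ has degree $m$ and maps $[0,c]$ into $[0,1]$, with $\psi(0)=0$ and $\psi(1)=1$.

Form a list $y^{(1)},\dots,y^{(M)}$ in which each $y$ occurs $\lfloor c\lambda_y\rfloor$ times. By feasibility, every coordinate of $\sum_jy^{(j)}$ is at most $c$. For $z\in\{0,1\}^M$, define

$$q(z)=h\Big(\psi\Big(\sum_jz_jy^{(j)}\Big)\Big),$$

where $\psi$ acts coordinatewise. Since $h$ is multilinear, it maps $[0,1]^d$ into $[0,1]$. Thus $q$ takes values in $[0,1]$ and has degree at most $km$.

Let $\bar q(t)=\mathbb E\,q(z)$ for independent Bernoulli$(t)$ bits $z_j$. This is a polynomial of degree at most $km$ that maps $[0,1]$ into $[0,1]$. Markov's inequality for polynomials bounds its derivative on $[0,1]$ by $(km)^2$ in absolute value. Therefore

$$\sum_y\lfloor c\lambda_y\rfloor\big(h(0)-h(y)\big)=-\bar q\,'(0)\le k^2m^2\le\frac{\pi^2k^2}4\,c.$$

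Divide by $c$ and let $m\to\infty$. ∎
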